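# Optimal Error Propagation for Polynomial Replacement of ReLU and Max-Pooling on Homomorphically Encrypted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

To run a pre-trained network under word-wise homomorphic encryption, one replaces its ReLU and max-pooling functions by polynomials. Lee et al. control the output error by adding up the errors of the individual blocks. For $L$ ReLU layers with weight matrices of infinity norm at most one and exact pre-activations in $[-1,1]$, their bound for polynomials of degree $d$ is of order $L/d$ at best. We show that their polynomials do accumulate error linearly in $L$, and that this is avoidable. As $L\to\infty$ and $d/\ln L\to\infty$, the optimal worst-case error is
$$\Big(\frac1\pi+o(1)\Big)\frac{\ln L}{d}.$$
One polynomial achieves this on all such networks. The lower bound holds on one explicit network, even if every neuron has its own polynomial and all weights are retrained. For large $d$, we also determine the optimal error up to absolute constants for every sequence of layer norms, with max-pooling included, and for networks that are non-expansive in any $\ell_q$ norm. Under the spectral norm and at width $w\ge2$, it is $\Theta(\sqrt{wL}/d)$. Finally, we remove the factor $\log n$ from the error of a max-pooling tournament on $n$ inputs.

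## 1 Introduction

Word-wise fully homomorphic encryption (FHE) evaluates only additions and multiplications. Lee, Lee, Lee, Kim, Kim and No [1] showed that pre-trained convolutional networks remain accurate when each ReLU and max-pooling function is replaced by a precise composite polynomial. Their analysis follows the error from block to block. A ReLU block turns an input error $e$ into an output error of at most $e+2^{-\alpha}$, where $\alpha$ is the precision parameter. The output error of the model is then at most $C2^{-\alpha}$ [1, Theorem 4].

By Bernstein's theorem, a polynomial of degree $d$ has $2^{-\alpha}=\Omega(1/d)$. What remains open to improvement is the constant $C$, which contains one term for every nonlinear block. When all linear blocks have norm one, $C$ is proportional to the number of layers $L$. Each activation then needs about $\log_2L$ additional multiplicative levels to keep the same output error.

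We determine how far $C$ can be lowered. The uniform error of a polynomial describes only what it does to an exact input. In a deep model, it matters more what the polynomial does to an error that is already present.

### 1.1 Our contributions

We use polynomials satisfying
$$\max(x,-\tau)-\eta\ \le\ p(x)\ \le\ \max(x,\tau)+\eta .$$
Such a polynomial turns an input error $e$ into at most $\max(e,\tau)+\eta$. Thus $\tau$ is paid once, and only $\eta$ is paid in every layer. Conversely, every polynomial that increases errors slowly has this form (Lemma 1). We find the least possible degree asymptotically (Theorem 1). It depends only logarithmically on $\eta$.

The table lists the consequences. Errors are worst-case over inputs for which the exact model stays in the range $[-1,1]$, and $d$ is assumed large as specified in each theorem. The number $\mu_l$ is the product of the norms after layer $l$. The numbers $\mu_1^*\ge\mu_2^*\ge\cdots$ are those of the ReLU layers in decreasing order, and $n_l$ is a pooling window size.

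| Model | Order obtained by adding block errors | Optimal error |
|---|---|---|
| $L$ ReLU layers, infinity norms $\le1$ | $L/d$ | $(1/\pi+o(1))\ln L/d$ (Theorem 5) |
| Width $w\ge2$, spectral norms $\le1$, $\ell_2$ error | $L\sqrt w/d$ | $\Theta(\sqrt{wL}/d)$ (Theorem 7) |
| Tournaments on at most $n$ inputs, $n\ge2$ | $(\log n)/d$ | $\Theta(1/d)$ (Theorem 2) |
| Arbitrary infinity norms, with pooling | $\big(\sum_j\mu_j^*+\sum_{\rm pool}\mu_l\log n_l\big)/d$ | $\Theta\big(\max_j\mu_j^*\ln 3j+\sum_{\rm pool}\mu_l\big)/d$ (Theorem 6) |

The gain requires a different polynomial, because the one in [1] does accumulate error linearly (Theorem 3). A small change to its formula is enough to obtain error $\varepsilon$ in the first row with $O(\log(1/\varepsilon)+\log\log L)$ multiplications per activation (Proposition 1). The original formula needs $\Omega(\log(L/\varepsilon))$.

### 1.2 Related works

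The closest work is [1], which builds on the composite sign polynomials of [2, 3]. Telgarsky [4, Lemma 1.3] replaces ReLU by a rational function in networks with rows of $\ell_1$ norm at most one. He also gives each of the $L$ layers an error budget of $\varepsilon/L$. Later work allocates degrees to layers [5], or certifies ranges and output errors for a given network with minimax polynomials fitted neuron by neuron [6]. The factor $\log n$ for tournaments appears in [1, Theorem 2] and again in [7, Appendix D]. We know of no earlier bound for polynomial replacement in the first row's class that is sublinear in $L$, and of no matching lower bound.

Several ingredients come from elsewhere. Smoothing ReLU by convolution with a density is standard in optimization [8]. There is also a precedent for the logarithm: a dynamic program in which every maximum is replaced by log-sum-exp computes the log-sum-exp over its paths [9]. Eremenko and Yuditskii [10] solved the symmetric approximation problem for the sign function. For a small gap $[-\tau,\tau]$ and a small error $\exp(-H)$, its degree is about $H/\tau$. Our problem needs high accuracy on one side only, and its degree is about $H/(\pi\tau)$. The auxiliary function in our construction is, up to elementary factors, a Coulomb wave function [11, Chapter 33]. Rounding is used to stop error growth in encrypted discrete computations in [12]. We apply that idea to real inputs.

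## 2 Preliminaries

### 2.1 Models and the error propagation function

Write $x_+=\mathrm{ReLU}(x)$. We scale the approximation range $B$ of [1] to $1$. An input is *admissible* if, in the exact model, all arguments of ReLU and max-pooling functions lie in $[-1,1]$. We make no range assumption on the approximate model. The *error* of a replacement is the supremum, over admissible inputs, of the difference between the two outputs. It is measured in $\ell_\infty$ unless stated otherwise.

A *ReLU network of depth $L$* has neurons arranged in $L$ layers, with
$$h_v=\Big(a_v(\mathbf x)+\sum_uW_{vu}h_u\Big)_+ .$$
Here $a_v$ is an affine function of the input, and $u$ ranges over all earlier layers, so shortcuts are allowed. The outputs are some of the neurons. The network is *normalized* if $\sum_u|W_{vu}|\le1$ for every $v$. Our main example is
$$\mathcal Q_L:\qquad h_0=0,\qquad h_l=(h_{l-1}+x_l)_+\quad(1\le l\le L),$$
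with output $h_L$. It is one channel of a ResNet trunk, with the outputs of the residual branches taken as inputs.

A *sequential model* is a composition $N_L\circ A_L\circ\cdots\circ N_1\circ A_1$. Each $A_l$ is affine, and each $N_l$ is a ReLU block or a max-pooling block. The norm of $A_l$ means the operator norm of its linear part. As in [1], a pooling window is evaluated by a binary tournament with a bivariate polynomial at each node.

The following is the error propagation function of [1], with the range condition placed on the exact input.

**Definition 1.** For a polynomial $p$ and $e\ge0$, let
$$E_p(e)=\max\{|p(x)-y_+| : |y|\le1,\ |x-y|\le e\}.$$

### 2.2 Classical facts

"Type $\sigma$" means entire and of exponential type at most $\sigma$. We use the following facts [13, 14, 15].

- **(F1)** On a fixed interval centered at $0$, every polynomial of degree at most $d$, $d\ge1$, differs from $x_+$ by at least $c/d$ somewhere.
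- **(F2)** A polynomial $s$ of degree at most $d$ satisfies $|s'(x)|\le d(1-x^2)^{-1/2}\max_{[-1,1]}|s|$ for $|x|<1$.
- **(F3)** On a fixed square, every 1-Lipschitz function is within $C/d$ of a polynomial of total degree at most $d$.
- **(F4)** If $f$ has type $\sigma$ and $|f|\le1$ on $\mathbb R$, then $|f(z)|\le\exp(\sigma|\mathrm{Im}\,z|)$.
- **(F5)** Suppose an entire function, real on $\mathbb R$, is bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axis sum $\rho>1$. Then it is within $2M\rho^{-d}/(\rho-1)$ of a polynomial of degree at most $d$ on $[-1,1]$.

## 3 Threshold approximation of the ReLU and max-pooling functions

### 3.1 Threshold polynomials for the ReLU function

**Definition 2.** A polynomial $p$ is *$(\tau,\eta)$-threshold* on an interval if, on that interval,
$$\max(x,-\tau)-\eta\le p(x)\le\max(x,\tau)+\eta .$$

Increasing $\tau$ or $\eta$ weakens the condition. The next lemma shows that it describes exactly the polynomials that increase errors slowly. All proofs are in the Appendix.

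**Lemma 1.**

(a) If $p$ is $(\tau,\eta)$-threshold on $[-R,R]$ and $e\le R-1$, then $E_p(e)\le\max(e,\tau)+\eta$.

(b) If $e<1$ and $E_p(e)\le e+\eta$, then $p$ is $(e,\eta)$-threshold on $[-1+e,1-e]$.

(c) Every $p$ satisfies $E_p(e)\ge\min(e,1/2)$.

Our main technical result gives the cost of this property.

**Theorem 1.** For every $\gamma\in(0,1)$ there is $K$ with the following property. If $0<\tau\le R/K$ and $H\ge K$, then the least degree $D$ of a $(\tau,\tau\exp(-H))$-threshold polynomial on $[-R,R]$ satisfies
$$(1-\gamma)\frac{RH}{\pi\tau}\le D\le(1+\gamma)\frac{RH}{\pi\tau}.$$

The construction approximates $\mathbb E\max(x,T)$, a ReLU with a random threshold $T$. The density of $T$ has a very small upper tail, while on the lower side we constrain only the mean. We also need a version with unspecified constants.

**Corollary 1.** There are absolute constants $c_0\in(0,1/2)$ and $c_1,C_1>0$ such that the following hold for all integers $j,d\ge1$.

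(a) If $\tau=C_1\ln(3j)/d\le c_0$, some polynomial of degree at most $d$ is $(\tau,\tau/j^2)$-threshold on $[-2,2]$.

(b) If $\tau\le c_0$ and some polynomial of degree at most $d$ is $(\tau,\tau/j)$-threshold on $[-1/2,1/2]$, then $\tau\ge c_1\ln(3j)/d$.

**Composite implementation.** Threshold polynomials can also be built from any bounded sign approximation, although we do not claim the optimal constant for them.

**Proposition 1.** Let $0<\tau\le1$. Suppose $|s|\le1+\eta$ on $[-1,1]$ and $|s(x)-\operatorname{sgn}x|\le\eta$ for $\tau\le|x|\le1$. Then
$$\hat r(x)=\tau+(x-\tau)\frac{1+s(x)}2$$
is $(\tau,\eta)$-threshold on $[-1,1]$. For $\tau,\eta\le1/4$, one can take $s$ to be a composition of $O(\log(1/\tau)+\log\log(1/\eta))$ cubic polynomials.

### 3.2 A max-pooling polynomial whose error does not accumulate

**Theorem 2.** There are absolute constants $C,d_0$ with the following property. For each $d\ge d_0$, one polynomial $m(a,b)$ of total degree at most $d$ makes every binary tournament, on any number $n$ of inputs in $[-2,2]$, return the maximum within $C/d$.

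By (F1), the order $1/d$ is already necessary for $n=2$. The polynomial $m$ approximates the maximum followed by a soft rounding to a grid. The grid points then act as barriers that the accumulated error cannot cross.

### 3.3 Comparison with the sign-based approximate polynomial

The polynomial of [1] is $r_\alpha(x)=x(1+p_\alpha(x))/2$, where $p_\alpha$ is a minimax composite polynomial. Near the origin it lies below the identity, and this deficit can be collected again in every layer.

**Theorem 3.** Let $r(x)=x(1+s(x))/2$, where $\deg s\le d$, $d\ge1$, $s(0)=0$, and $|s|\le2$ on $[-1,1]$. Replacing ReLU by $r$ in $\mathcal Q_L$ gives error at least
$$\min\Big(\frac45,\ \frac L{20d}\Big).$$
This applies to every $r_\alpha$ of [1].

## 4 Theoretical performance analysis of the approximate model

For a ReLU network, the method of [1] leads to the recursion $C_v=1+\sum_u|W_{vu}|C_u$ for the error constant. Threshold polynomials replace the first addition by a maximum. Define
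$$\Gamma_v=\max\Big(1,\sum_u|W_{vu}|\Gamma_u\Big),\qquad\Gamma=\max_v\Gamma_v .$$

**Theorem 4.** Let $p$ be $(\tau,\eta)$-threshold on $[-R,R]$. On any ReLU network of depth $L$ with $\Gamma(\tau+L\eta)\le R-1$, replacing ReLU by $p$ gives error at most $\Gamma(\tau+L\eta)$. All approximate pre-activations stay in $[-R,R]$.

Normalized networks have $\Gamma=1$. For them the optimal error is as follows.

**Theorem 5.** For every $\gamma\in(0,1)$ there is $K$ such that the following hold for $L\ge K$ and $d\ge K\ln L$.

(a) One polynomial of degree at most $d$ gives error at most $(1+\gamma)\dfrac{\ln L}{\pi d}$ on every normalized ReLU network of depth $L$.

(b) Take any polynomials $p_1,\dots,p_L$ of degree at most $d$ and any real $a_l,b_l,c_l$. The model
$$\hat h_0=0,\qquad\hat h_l=p_l(a_l\hat h_{l-1}+b_lx_l+c_l)$$
differs from $\mathcal Q_L$ by at least $(1-\gamma)\dfrac{\ln L}{\pi d}$ on some admissible input.

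We next return to the sequential models of [1, Theorem 4]. Fix $L$, the positions of the pooling blocks, and bounds $\lambda_l>0$ on the infinity norms of the $A_l$. Put $\mu_l=\prod_{k>l}\lambda_k$. List the $\mu_l$ of the ReLU blocks as $\mu_1^*\ge\mu_2^*\ge\cdots$, and set
$$C^*=\max_j\mu_j^*\ln(3j)+\sum_{l\text{ pooling}}\mu_l .$$
An empty maximum is zero.

In the next two theorems, the *optimal error* is defined as follows. We first choose one polynomial of degree at most $d$ for each block, and then take the worst model in the class.

**Theorem 6.** Consider all sequential models with these data, with any widths and any window sizes. For all $d$ above a bound depending on $L$ and the $\lambda_l$, the optimal error is $\Theta(C^*/d)$. The implied constants are absolute.

Thus the ReLU terms in the constant of [1] need not be added, and the window sizes do not matter. The terms of different pooling blocks must be added.

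**Theorem 7.** Let $1\le q\le\infty$, $w\ge2$ and $L\ge1$. Consider sequential models with $L$ ReLU blocks of width at most $w$, no pooling, and $\|A_l\|_{q\to q}\le1$. Measure the error in $\ell_q$, and put
$$\Phi=\min(q,\ln3L)\,\frac{(wL)^{1/q}}d .$$
If $\Phi$ is below an absolute constant, the optimal error is $\Theta(\Phi)$. The implied constants are absolute, and one polynomial serves for all blocks.

## 5 Discussion of the performance on FHE

A polynomial of degree $d$ has non-scalar multiplicative depth $\lceil\log_2d\rceil$. Consider normalized networks with $L$ large and a small target error $\varepsilon$. By Theorem 5, the least depth per activation is
$$\log_2(1/\varepsilon)+\log_2\ln L+O(1).$$
By Theorem 3, the formula of [1] needs at least $\log_2(1/\varepsilon)+\log_2L-O(1)$.

To keep the number of multiplications small as well, apply Proposition 1 with $\tau=\varepsilon/4$ and $\eta=\varepsilon/(4L)$, and use $2\hat r(x/2)$. By Theorem 4 the error is at most $\varepsilon$. Each activation takes $O(\log(1/\varepsilon)+\log\log L)$ multiplications.

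These are worst-case results in exact arithmetic, and we report no experiments. Ciphertext noise adds to $\eta$ and can still accumulate linearly. The saving for ReLU is largest when many $\mu_l$ are comparable. When they vary geometrically, Theorem 6 shows that adding the ReLU errors is already optimal up to a constant. Theorem 2 concerns degree only and does not reduce the number of multiplications. Our lower bounds concern block-by-block replacement, and do not apply to arbitrary circuits computing the same function.

## 6 Conclusion

We determined how far the error bounds of [1] can be improved by changing the polynomials. On normalized ReLU networks the optimal error is asymptotically $\ln L/(\pi d)$, and neither neuron-wise tuning nor retraining improves it in the worst case. For general layer norms, max-pooling and $\ell_q$ errors, we obtained matching bounds up to absolute constants when the degree is large.

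## Appendix

## A Proofs for Section 3

Throughout, $S(v)=\sin v/v$. This function has type $1$ and satisfies $|S(v)|\le\min(1,1/|v|)$ and $S(v)\ge1-v^2/6$ on $\mathbb R$.

**Proof of Lemma 1.** (a) Use
$$\max(x,\tau)-y_+\le\max(x-y,\tau),\qquad y_+-\max(x,-\tau)\le\max(y-x,\tau).$$

(b) Taking $y=x-e$ gives $p(x)\le(x-e)_++e+\eta=\max(x,e)+\eta$. Taking $y=x+e$ gives $p(x)\ge(x+e)_+-e-\eta=\max(x,-e)-\eta$.

(c) Take $x=1/2$ and $y=1/2\pm\min(e,1/2)$. One of the two signs gives the bound. ∎

Theorem 1 needs two lemmas.

**Lemma A.** Let $f$ have type $\sigma$, with $|f|\le1$ on $\mathbb R$ and $|f|\le\exp(-H)$ on $[1,\infty)$. Then for $0\le\theta\le\pi/2$,
$$|f(\sin^2\theta)|\le\exp\big(-(2H/\pi-\sigma)\theta\big).$$

*Proof.* Consider $\Psi(\theta)=f(\sin^2\theta)\exp(-\frac\sigma2\sin2\theta)$ for $\theta=a+ib$ with $0\le a\le\pi/2$. We have
$$|\mathrm{Im}\sin^2\theta|=\tfrac12\sin2a\,|\sinh2b|\le\tfrac12\sin2a\cosh2b=\tfrac12\mathrm{Re}\sin2\theta .$$
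By (F4), $|\Psi|\le1$ on the strip. On the line $a=\pi/2$, we have $\sin^2\theta=\cosh^2b\ge1$ and $\mathrm{Re}\sin2\theta=0$, so $|\Psi|\le\exp(-H)$. Hadamard's three-lines theorem gives $|\Psi(\theta)|\le\exp(-2H\theta/\pi)$ for real $\theta$. Finally, $\frac12\sin2\theta\le\theta$. ∎

**Lemma B.** Let $T$ have a density of type $\sigma$, with $\mathbb E|T|\le1$, and put $P(x)=\mathbb E\max(x,T)$. Let $\delta>0$, $1\le R\le2$, and let $d\ge(1+\delta)\sigma R$ be an integer. Then some polynomial of degree at most $d$ is within $C\exp(-cd)$ of $P$ on $[-R,R]$, where $C,c>0$ depend only on $\delta$.

*Proof.* The derivative $P'$ is the distribution function of $T$. It has type $\sigma$ and is bounded by $1$ on $\mathbb R$. Since $|P(0)|\le1$, (F4) gives $|P(z)|\le(1+|z|)\exp(\sigma|\mathrm{Im}\,z|)$.

Choose $t>0$ with $\sinh t\le(1+\delta/2)t$, and apply (F5) to $P(Rz)$ with $\rho=\exp(t)$. The error is at most
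$$C\exp(\sigma R\sinh t-td)\le C\exp\Big(-\frac{\delta t}{2+2\delta}\,d\Big).\qquad∎$$

**Proof of Theorem 1.** By scaling, assume $R=1$. Put $\eta=\tau\exp(-H)$. In each half of the proof, $\delta>0$ is small in terms of $\gamma$, and $K$ is large in terms of $\delta$.

*Lower bound.* Suppose $p$ is $(\tau,\eta)$-threshold on $[-1,1]$ and has degree at most $(1-\gamma)H/(\pi\tau)$. The polynomial $g(x)=p(x)-x$ obeys the same degree bound. On $[-1,1]$ it satisfies
$$(-\tau-x)_+-\eta\le g(x)\le(\tau-x)_++\eta .$$
The function $G(u)=g(\sin\tau u)/\tau$ has type $(1-\gamma)H/\pi$. Put $u_0=-1-\delta$. For large $K$, the inequalities for $g$ give:

- $|G(u)|\le|u|+2$ on $\mathbb R$;
- $|G(u)|\le\exp(-H)$ on $[1+\delta,\ \pi/(2\tau)]$;
- $G(u_0)\ge\delta/2$.

Let $m=\lceil H\rceil+1$, $A=4+1/\delta$, and
$$f(u)=A^{-1}G(u)\,S(\delta(u-u_0))^m .$$
Since $|G(u)|\le|u-u_0|+4$, one factor of $S$ gives $|G(u)S(\delta(u-u_0))|\le A$. Hence $|f|\le1$ on $\mathbb R$.

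For $u\ge\pi/(2\tau)\ge3/\delta$, the other $m-1$ factors contribute at most $3^{-H}$. So $|f|\le\exp(-H)$ on all of $[1+\delta,\infty)$. Also $f(u_0)\ge\delta/(2A)$.

Apply Lemma A to $z\mapsto f(-1-2\delta+(2+3\delta)z)$, whose type is
$$\sigma=(2+3\delta)\Big(\frac{(1-\gamma)H}\pi+\delta(H+2)\Big).$$
For small $\delta$ and large $H$, we have $2H/\pi-\sigma\ge\gamma H/\pi$. The point $u_0$ corresponds to $\sin^2\theta_0=\delta/(2+3\delta)$. Therefore
$$\frac{\delta}{2A}\le\exp(-\gamma H\theta_0/\pi).$$
This is false for large $H$.

*Upper bound.* Put $\beta=H/((1-2\delta)\pi)$. Below, $c$ and $C$ denote positive constants depending only on $\delta$.

(i) *A function that is exponentially small on a half-line.* Let $I_k=\int_{-1}^1(1-t^2)^k\,dt$. Since $I_k=\frac{2k}{2k+1}I_{k-1}$, we can fix an integer $M\ge2$ with $I_{2M-2}/I_{2M}\le1+\delta$. Define
$$\varphi(t)=(1-t^2)^M\exp(-i\beta\operatorname{artanh}t),\qquad F(u)=\int_{-1}^1\exp(iut)\varphi(t)\,dt .$$
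Then $F$ has type $1$, with $|F|\le2$ and $|F'|\le1$ on $\mathbb R$. Substituting $t=\tanh s$ gives
$$F(u)=\int_{\mathbb R}\exp(iu\tanh s-i\beta s)\operatorname{sech}^{2M+2}s\,ds .$$
Move the contour to $s-ia$, where $a=(1-\delta)\pi/2$. No singularity is crossed, and the integrand decays uniformly at both ends of the strip. On the new contour,
$$\mathrm{Im}\tanh(s-ia)=\frac{-\sin2a}{\cosh2s+\cos2a}\le0,\qquad|\cosh(s-ia)|\ge\cos a\cosh s .$$
Also $|\exp(-i\beta(s-ia))|=\exp(-\beta a)$. Consequently
$$|F(u)|^2\le C\exp(-(1-\delta)\pi\beta)\qquad(u\le0).\tag{1}$$

Next, $|\varphi'(t)|^2=(4M^2t^2+\beta^2)(1-t^2)^{2M-2}$, and $\varphi$ vanishes at $\pm1$. Plancherel's theorem gives $\int|F|^2=2\pi I_{2M}$ and, for large $\beta$,
$$\frac{\int u^2|F|^2}{\int|F|^2}\le(4M^2+\beta^2)(1+\delta)\le(1+\delta)^2\beta^2 .$$
By Markov's inequality, a fraction at least $c$ of $\int|F|^2$ comes from $|u|\le(1+2\delta)\beta$. Hence there is $u_1$ with
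$$|u_1|\le(1+2\delta)\beta,\qquad|F(u_1)|^2\ge c/\beta .\tag{2}$$

(ii) *A density.* Let $m=\lceil\beta\rceil$, and let $U$ have density
$$Z^{-1}|F(u_1-u)|^2\,S(\delta u/m)^{2m}.$$
It extends to a function of type $2+2\delta$. By (2) and $|F'|\le1$, the unnormalized density is at least $c/\beta$ for $|u|\le c\beta^{-1/2}$. Thus $Z\ge c\beta^{-3/2}$. Moreover,
$$\int|u|\,S(\delta u/m)^{2m}\,du\le(m/\delta)^2\int|v|S(v)^4\,dv\le C\beta^2 .$$

For $|u|\ge\delta\beta$, we have $|\delta u/m|\ge\delta^2/2$, so $|S(\delta u/m)|\le\rho$ for some $\rho=\rho(\delta)<1$. This range contributes at most $C\beta^{7/2}\rho^{2m-4}$ to $\mathbb E|U|$. For $u\ge(1+2\delta)\beta$, we have $u_1-u\le0$, so (1) applies. For large $\beta$ we conclude that
$$\mathbb E|U|\le2\delta\beta,\qquad\mathbb E\big(U-(1+2\delta)\beta\big)_+\le C\beta^{7/2}\exp(-(1-\delta)\pi\beta)\le\exp(-H).\tag{3}$$

(iii) *The polynomial.* Put
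$$\lambda=\frac{(1+4\delta)\beta}{2\tau},\qquad T=\frac{U+2\delta\beta}\lambda-\tau .$$
By (3), $\mathbb ET\ge-\tau$, $\mathbb E|T|\le1$, and $\mathbb E(T-\tau)_+\le\exp(-H)/\lambda\le\eta/2$. Therefore $P(x)=\mathbb E\max(x,T)$ satisfies
$$\max(x,-\tau)\le P(x)\le\max(x,\tau)+\eta/2 .$$
The density of $T$ has type
$$\sigma=(2+2\delta)\lambda=\frac{(1+\delta)(1+4\delta)}{1-2\delta}\cdot\frac H{\pi\tau}.$$
Apply Lemma B with $d=\lceil(1+\delta)\sigma\rceil$. For small $\delta$ and large $K$, we have $d\le(1+\gamma)H/(\pi\tau)$. The approximation error is at most $C\exp(-cH/(\pi\tau))$. This is below $\tau\exp(-H)/2$ for all $H\ge1$ once $\tau$ is small. The resulting polynomial is $(\tau,\eta)$-threshold. ∎

**Proof of Corollary 1.** Take $K$ from Theorem 1 with $\gamma=1/2$, and let $c_0\le\min(1/4,1/(2K))$. For (a), apply the theorem with $R=2$ and $H=\max(K,2\ln j)$.

For (b), the polynomial is within $2\tau$ of $x_+$. So (F1) gives $\tau\ge c/d$, which suffices when $\ln j<K$. Otherwise apply Theorem 1 with $R=1/2$ and $H=\ln j$. ∎

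**Proof of Proposition 1.** The number $(1+s(x))/2$ is within $\eta/2$ of some $\theta(x)\in[0,1]$, where $\theta=1$ for $x\ge\tau$ and $\theta=0$ for $x\le-\tau$. Since $|x-\tau|\le2$, the value $\hat r(x)$ is within $\eta$ of $\tau+(x-\tau)\theta(x)$.

This last expression equals $x$ for $x\ge\tau$, equals $\tau$ for $x\le-\tau$, and lies in $[x,\tau]$ in between. In each case it lies between $\max(x,-\tau)$ and $\max(x,\tau)$.

For the second claim, iterate $f(x)=(3x-x^3)/2$, as in [3]. This map is odd and increasing on $[-1,1]$, and maps that interval onto itself. It satisfies $f(x)\ge11x/8$ on $[0,1/2]$ and $\frac32(1-f(x))\le(\frac32(1-x))^2$ on $[0,1]$. So $O(\log(1/\tau))$ iterations move $[\tau,1]$ into $[1/2,1]$. Another $O(\log\log(1/\eta))$ iterations give accuracy $\eta$. ∎

**Proof of Theorem 2.** Let $\psi$ be the continuous function that equals $kh$ on $[kh-h/4,\,kh+h/4]$ for each integer $k$ and is linear in between. It is nondecreasing and 2-Lipschitz for every $h>0$. By (F3), there is a polynomial $m$ of total degree at most $d$ with
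$$|m(a,b)-\psi(\max(a,b))|\le C'/d\quad\text{on }[-3,3]^2,$$
where $C'$ does not depend on $h$. Take $h=4C'/d$, which is at most $1/2$ for $d\ge d_0$. Put $J_k=[kh-h/4,\ (k+1)h+h/4]$.

We claim that a subtree whose true maximum is $y$ returns a value in $J_{\lfloor y/h\rfloor}$. This holds at the leaves. Suppose the children of a node return values in $J_k$ and $J_{k'}$, with $k\ge k'$. Both values lie in $[-3,3]$, and their maximum lies in $J_k$. The function $\psi$ maps $J_k$ into $[kh,(k+1)h]$, and $m$ deviates by at most $h/4$. The result is therefore in $J_k$, which proves the claim. The error at the root is at most $5h/4=5C'/d$. ∎

**Proof of Theorem 3.** Let $t=1/(5d)$. By (F2), $|s(t)|\le2dt/\sqrt{1-1/25}<1/2$. Hence
$$\Delta:=t-r(t)\ge t/4=1/(20d).$$
Let $k\le L$ be the largest integer with $t+(k-1)\Delta\le1$. Use the input consisting of $L-k$ zeros, then $t$, then $k-1$ copies of $\Delta$.

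Since $r(0)=0$, both models stay at zero initially. In the last $k$ layers, every approximate pre-activation equals $t$, while the exact ones are $t,t+\Delta,\dots,t+(k-1)\Delta$. The input is admissible and the final error is $k\Delta$. Either $k=L$, or $k\Delta>1-t\ge4/5$.

It remains to check the hypotheses for $p_\alpha$. A minimax component of degree at most $2n+1$ on $[-b,-a]\cup[a,b]$ is odd and has error less than $1$. It has $n+2$ alternation points in $[a,b]$, hence $n$ critical points in $(a,b)$. These are all of its positive critical points, so it is increasing on $[0,a]$.

It therefore maps $[0,b]$ into $[0,b']$, where $b'<2$ is its maximum on $[a,b]$. This $b'$ is the right endpoint for the next component. By induction, $p_\alpha$ is odd and $|p_\alpha|<2$ on $[-1,1]$. ∎

## B Proofs for Section 4

**Proof of Theorem 4.** We show by induction that a neuron $v$ in layer $l$ has error at most $\Gamma_v(\tau+l\eta)$. Its pre-activation error is at most
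$$\sum_u|W_{vu}|\Gamma_u\,(\tau+(l-1)\eta)\le\Gamma_v(\tau+(l-1)\eta)\le R-1 .$$
Apply Lemma 1(a) and use $\Gamma_v\ge1$. ∎

The lower bounds use the following lemma.

**Lemma C.** Let $e_0=0$ and $e_l=E_{p_l}(e_{l-1})$ for $1\le l\le j$. If $e_j\le\varepsilon<1/2$, then some $p_l$ is $(\varepsilon,\varepsilon/j)$-threshold on $[-1+\varepsilon,1-\varepsilon]$.

*Proof.* By Lemma 1(c) and backward induction, $e_0\le e_1\le\cdots\le e_j$. Some increment $e_l-e_{l-1}$ is at most $\varepsilon/j$. Apply Lemma 1(b) with $e=e_{l-1}\le\varepsilon$. ∎

**Proof of Theorem 5.** (a) Let $\delta$ be small in terms of $\gamma$. Put
$$R=1+\delta,\qquad H=\ln(L/\delta),\qquad\tau=\frac{(1+\delta)RH}{\pi d}.$$
For large $K$, Theorem 1 gives a $(\tau,\delta\tau/L)$-threshold polynomial on $[-R,R]$ of degree at most $d$. We also have $(1+\delta)\tau\le\delta$. By Theorem 4, the error is at most $(1+\delta)\tau\le(1+\gamma)\ln L/(\pi d)$.

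(b) The exact pre-activations $y_l=h_{l-1}+x_l$ parametrize the admissible inputs continuously by $(y_1,\dots,y_L)\in[-1,1]^L$. This set is compact, so the error depends continuously on the $b_l$. We may therefore assume that all $b_l\ne0$.

Absorb $b_l$ and $c_l$ into the argument of $p_l$, and absorb $a_l/b_l$ into the output of $p_{l-1}$. This preserves the degrees and the final output. The model becomes $\hat h_l=p_l(\hat h_{l-1}+x_l)$.

As the input varies, $\hat h_l-h_l$ ranges over a compact interval $I_l=[m_l-e_l,\,m_l+e_l]$, with $I_0=\{0\}$. Since $y_l$ can be chosen independently of $y_1,\dots,y_{l-1}$,
$$I_l=\{p_l(y+\xi)-y_+ : |y|\le1,\ \xi\in I_{l-1}\}.$$
Thus $e_l=E_{\tilde p_l}(e_{l-1})$, where $\tilde p_l(x)=p_l(x+m_{l-1})-m_l$. The output error is at least $e_L$.

Suppose $e_L\le\varepsilon:=(1-\gamma)\ln L/(\pi d)$. For large $K$, the number $\varepsilon$ is small. By Lemma C, some $\tilde p_l$ is $(\varepsilon,\varepsilon/L)$-threshold on $[-1+\varepsilon,1-\varepsilon]$. Theorem 1 with $\gamma/2$ and $H=\ln L$ gives
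$$d\ge(1-\gamma/2)(1-\varepsilon)\frac{\ln L}{\pi\varepsilon}=\frac{(1-\gamma/2)(1-\varepsilon)}{1-\gamma}\,d>d,$$
a contradiction. ∎

For sequential models we fix one input and choose the weights after the polynomials. We use the following observation.

**(∗)** Suppose a neuron carries an error of magnitude $e$. A next neuron, with a suitable weight in $[-\lambda,\lambda]$ and a suitable bias, has exact pre-activation in $[-1,1]$ and error $E_p(\lambda e)$. Indeed, the weight sets $x-y$ to any value in $[-\lambda e,\lambda e]$, and the bias sets $y$.

**Proof of Theorem 6.** Let $e_l$ be the error after block $N_l$, with $e_0=0$. Put $\varepsilon_l=\mu_le_l$, so that $\lambda_le_{l-1}=\varepsilon_{l-1}/\mu_l$ and $\varepsilon_L=e_L$.

*Upper bound.* In the ReLU block of rank $j$, use Corollary 1(a) with $\tau_j=C_1\ln(3j)/d$. In the pooling blocks, use Theorem 2. As long as the input error of a block is at most $1$, we have
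$$\varepsilon_l\le\max(\varepsilon_{l-1},\mu_j^*\tau_j)+\mu_j^*\tau_j/j^2\quad\text{(ReLU)},\qquad\varepsilon_l\le\varepsilon_{l-1}+C\mu_l/d\quad\text{(pooling)}.$$
Hence every $\varepsilon_l$ is at most
$$\Big(1+\sum_jj^{-2}\Big)\max_j\mu_j^*\tau_j+\frac Cd\sum_{\rm pooling}\mu_l=O(C^*/d).$$
For large $d$, this also keeps each input error $\varepsilon_{l-1}/\mu_l$ below $1$, which closes the induction.

*Lower bound.* Given the polynomials, we build a model with one output per block. Write $e'=\lambda_le_{l-1}$. In a ReLU block, (∗) gives $e_l=E_{p_l}(e')$.

In a pooling block, use a window of size two. By (F1), there is $(a,b)\in[-1/2,1/2]^2$ with $|m_l(a,b)-\max(a,b)|\ge c/d$. Feed both entries from the previous output with the same weight. Choose this weight and the two biases so that the approximate input is $(a,b)$ and the exact input is
$$(a,b)\pm\min(e',1/2)\,(1,1).$$
For one of the signs, $e_l\ge\min(e',1/2)+c/d$.

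In both cases $\varepsilon_l\ge\min(\varepsilon_{l-1},\mu_l/2)$. If $\varepsilon_L>c_0\min_l\mu_l$, the claimed bound holds for large $d$. Otherwise, backward induction shows that $\varepsilon_l$ is nondecreasing and that $e'\le c_0$ in every block. Adding the pooling increments gives
$$\varepsilon_L\ge\frac cd\sum_{\rm pooling}\mu_l .$$

Now fix $j$ and put $\tau=\varepsilon_L/\mu_j^*\le c_0$. One of the ReLU blocks of ranks $1,\dots,j$ has $\varepsilon_l-\varepsilon_{l-1}\le\varepsilon_L/j$. Dividing by $\mu_l\ge\mu_j^*$ gives $e'\le\tau$ and $E_{p_l}(e')\le e'+\tau/j$. Lemma 1(b) and Corollary 1(b) yield
$$\varepsilon_L\ge c_1\mu_j^*\ln(3j)/d .$$
Averaging the pooling bound and the best of these bounds gives $\varepsilon_L=\Omega(C^*/d)$. ∎

**Proof of Theorem 7.** Put $\nu=\min(q,\ln3L)\ge1$. All constants in this proof are absolute.

*Upper bound.* Let $m=\lceil\nu\rceil+1$, and let $V$ have density proportional to $S(v)^{2m}$. The bounds on $S$ give $\int S^{2m}\ge c/\sqrt m$ and $\int|v|^\nu S^{2m}\le4$. Hence $(\mathbb E|V|^\nu)^{1/\nu}\le C$.

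The variable $T=8mV/d$ has a density of type $d/4$, and $(\mathbb E|T|^\nu)^{1/\nu}\le C\nu/d\le1$. Lemma B, with $\delta=1$ and $R=2$, gives a polynomial $p$ of degree at most $d$ within $C\exp(-cd)$ of $P(x)=\mathbb E\max(x,T)$ on $[-2,2]$. Put
$$a=w^{1/q}(\mathbb E|T|^\nu)^{1/\nu},\qquad b=Cw^{1/q}\exp(-cd).$$

We have $|\max(x,t)-y_+|\le\max(|x-y|,|t|)$. For vectors of length at most $w$ with $\|\mathbf x-\mathbf y\|_q\le e$, it follows that
$$\|P(\mathbf x)-\mathbf y_+\|_q\le\mathbb E\big\|(e,\ w^{1/q}T)\big\|_q\le\mathbb E\big\|(e,\ w^{1/q}T)\big\|_\nu\le(e^\nu+a^\nu)^{1/\nu}.$$
The last two steps use $\nu\le q$ and Jensen's inequality. So the layer errors satisfy $e_l\le(e_{l-1}^\nu+a^\nu)^{1/\nu}+b$ while $e_{l-1}\le1$. By Minkowski's inequality and induction,
$$e_l\le l^{1/\nu}a+lb .$$

Since $L^{1/\nu}\le3L^{1/q}$, the first term is $O(\Phi)$. Also $qL^{1/q}\ge1+\ln L$, so $d\Phi\ge\frac12\ln3L$. For small $\Phi$, this gives $L\exp(-cd)=O(1/d)$, and the second term is $O(\Phi)$ too. In particular all errors stay below $1$, which closes the induction.

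*Lower bound.* Put $j=\min(L,\lceil3^q\rceil)$. Then $j^{1/q}\le4$ and $\ln3j\ge\nu$. Split the layers into $g=\lfloor L/j\rfloor$ consecutive groups of at least $j$ layers each.

In each group, $w-1$ coordinates start from zero error and evolve separately according to (∗) with $\lambda=1$. By Lemma C and Corollary 1(b), each ends the group with error at least
$$\theta=c_1\nu/d,$$
where $\theta\le c_0$ because $\Phi$ is small.

The remaining coordinate carries the error of the earlier groups. In the first layer of a group, its row of weights is a multiple, by a number in $[-1,1]$, of a unit dual vector for the previous error vector. All other rows are zero. This matrix has $q\to q$ norm at most one.

The carrying coordinate can thus receive any pre-activation error up to the previous $\ell_q$ error $e$. By (∗) and Lemma 1(c), it keeps an error of at least $\min(e,1/2)$ to the end of the group. The other matrices in the group are diagonal with entries in $[-1,1]$.

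By induction on the groups, the final $\ell_q$ error is at least $\min\big(1/2,\ (g(w-1))^{1/q}\theta\big)$. Since $g(w-1)\ge wL/(4j)$, this is at least $\min(1/2,\ c_1\Phi/16)=\Omega(\Phi)$. ∎
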